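\documentclass[12pt, reqno]{amsart}

\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\CE}{{\mathcal E}}
\newcommand{\CF}{{\mathcal F}}
\newcommand{\CT}{{\mathcal T}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cost}{\operatorname{Cost}}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title[From cube-root to square-root overstaffing]{From Cube-Root to Square-Root Overstaffing in Electric Vehicle Charging Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Electric vehicles have preferences among charging stations, and a routing policy must weigh these against waiting. For networks with order $r$ chargers per station, Yudovina and Michailidis approach the value of a planning linear program using order $\sqrt r$ spare chargers. This paper determines how far the square root can be improved. We assume Poisson arrivals, exponential charging times, and a linear program with unique primal and dual solutions and at least one binding capacity constraint. The least long-run cost of routing and waiting then exceeds the value of the program by $\Theta(r^\gamma)$, where $\gamma\in\{0,\frac13,\frac25,\frac37,\dotsc\}\cup\{\frac12\}$. The exponent is read off from one polynomial for each cycle in the graph of optimal routes. Every value occurs, and both $\frac13$ and $\frac12$ occur on open sets of two-station networks. The lower bound holds for all nonanticipating policies that assign vehicles on arrival. The matching policy is centralized, knows the arrival rates, and observes the occupancies.
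\end{abstract}

\maketitle

\section{Introduction and model}

An electric vehicle (EV) occupies a public charger for a long time, so drivers who all head for their favorite station can face long queues. An operator can respond by building spare chargers, or by sending some drivers to stations that they like less. Both remedies are expensive, and it is natural to ask how much of the expense is unavoidable.

Yudovina and Michailidis \cite{YM} studied this setting when the arrival rates and the numbers of chargers are proportional to a large parameter $r$. They route vehicles by the Greedy Primal-Dual algorithm of \cite{GPD}, and describe the resulting flows as the solution of a linear program plus Brownian fluctuations. They conclude that short queues call for order $\sqrt r$ spare chargers, in line with the square-root staffing rule for a single station \cite{HW}.

In this paper, we find the best order that \emph{any} policy can achieve, for Markovian networks that satisfy the uniqueness assumption of \cite{YM} and have a binding capacity constraint. In some networks the square root cannot be improved, even by a central planner. In all the others it can be, and the exact order is $r^{m/(2m+1)}$ for an explicit integer $m\ge0$.

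We use the framework of \cite{YM}. There are finitely many vehicle types $i$ and stations $j$. An \emph{activity} is a pair $e=(ij)$ such that type $i$ can use station $j$. It has a charging rate $\mu_e>0$ and a cost $c_e=c_i(j)\in[0,\infty)$ per vehicle. In the $r$th system, type $i$ arrives at rate $r\lambda_i$ and station $j$ has $N^r_j=rN_j+o(r)$ chargers, where $\lambda_i,N_j>0$. A vehicle is assigned to a station on arrival and stays there until it is charged. Each unit of time that it spends waiting costs $h>0$.

Consider two types $A,B$ and two stations $1,2$, where $A$ prefers $1$ and $B$ prefers $2$, but $A$ charges faster at $2$. When chargers are scarce, it can be optimal to send part of type $A$ to station $2$, which displaces part of type $B$ to station $1$. Both stations are then full, and the four routes in use form a \emph{cycle}. This is essentially the second introductory example of \cite{YM}. In \cite[Section 3.3]{YM}, uniqueness of the optimal solution is said to exclude cycles. Section~\ref{sec: examples} shows that it does not, and cycles turn out to be the source of every nonzero exponent.

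The following heuristic explains why. In the example, rerouting has no immediate effect on the total number of vehicles present. It changes only their mix, and through the mix the total departure rate. In a short time $\tau$ one can reroute about $r\tau$ vehicles, and so change the total by about $r\tau^2$. The noise over the same time is about $\sqrt{r\tau}$. The two balance at $\tau=r^{-1/3}$, when both equal $r^{1/3}$. However, maintaining this control may drive the mix away from its optimal value at an exponential rate, and in that case the order is $\sqrt r$.

This problem is related to several lines of work. Atar, Mandelbaum and Shaikhet \cite{AMS} discovered that shifting customers around a cycle can keep the queues of a critically loaded many-server system empty over finite time intervals. Their cycles are closed by activities that the fluid optimum does not use, and they do not consider long-run routing costs. For loss networks satisfying an overload condition, Xie, Gurvich and K\"u\c{c}\"ukyavuz \cite{XGK} proved that the long-run gap to the linear program is logarithmic. For nondegenerate restless bandits in discrete time, Hong, Xie, Chen and Wang \cite{HXCW} obtained an exponentially small gap under local stability, and a square-root lower bound for a class of locally unstable instances. Our case $\gamma=\frac12$ is analogous to the latter bound. It also reflects the classical principle that zeros in the right half-plane limit the accuracy of a regulator \cite{KS}. To our knowledge, the intermediate exponents and the classification are new. A cube root also arises in dynamic pricing \cite{KR}, where it comes from the curvature of the revenue function; here all costs are linear.

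\subsection{Modeling Assumptions}
The system starts empty. Let $A_e(t)$ and $D_e(t)$ count the assignments and the departures along activity $e$ up to time $t$. Of the $X_e=A_e-D_e$ vehicles present, $\Psi_e$ are charging and $Q_e=X_e-\Psi_e$ are waiting. Put $Q=\sum_eQ_e$, and let $I_j=N^r_j-\sum_i\Psi_{ij}\ge0$ be the number of idle chargers at station $j$.

The first assumption says that arrivals are Poisson, charging times are exponential, and neither is known in advance.

\begin{assumption}\label{ass: Markov}
These processes are right-continuous with left limits and adapted to a filtration $(\CF_t)$. No two of the $A_e$, $D_e$ jump together. Relative to $(\CF_t)$, the process $D_e$ has intensity $\mu_e\Psi_e(t-)$, and $A_e$ has an intensity $\alpha_e(t)\ge0$ with $\sum_j\alpha_{ij}(t)=r\lambda_i$ for all $i$.
\end{assumption}

A \emph{policy} is any choice of $\alpha$ and $\Psi$ consistent with Assumption~\ref{ass: Markov}. It may be centralized and randomized, and it may use all the parameters and the whole past. A station may reorder its queue, interrupt charging, or leave chargers idle. The social cost of a policy is
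\[
\cost^r=\limsup_{T\to\infty}\frac1T\,\BE\Bigl[\sum_ec_eA_e(T)+h\int_0^TQ(t)\,dt\Bigr].
\]
We write $\avg Y=\limsup_{T\to\infty}T^{-1}\int_0^T\BE Y(t)\,dt$. For vectors, $|\cdot|$ is the $\ell^1$ norm. We put $\mu_0=\min_e\mu_e$ and denote the imaginary unit by $\iota$.

Section~\ref{sec: LP} introduces the linear program and defines the exponent. Section~\ref{sec: regimes} states the main results, whose proofs are in the Appendix. Section~\ref{sec: algorithm} presents the policy that attains the upper bounds, Section~\ref{sec: examples} gives examples, and Section~\ref{sec: discussion} discusses consequences and open questions.

\section{The linear program and its cycles}\label{sec: LP}

The benchmark of \cite{YM} is the program
\begin{equation}\label{LP}
\begin{aligned}
&\text{minimize } &&\textstyle\sum_e c_e\lambda_e\\
&\text{s.t. } &&\textstyle\sum_j\lambda_{ij}=\lambda_i\quad\forall i,\qquad \sum_i\lambda_{ij}/\mu_{ij}\le N_j\quad\forall j,\\
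&\text{over } &&\lambda_e\ge0 .
\end{aligned}
\end{equation}
Let $S$ be its value, and let $S^r$ be its value with the data $(r\lambda_i)$, $(N^r_j)$. We study the \emph{gap}
\[
G^r(h)=\inf_{\text{policies}}\cost^r-S^r
\]
under the following condition, which is Assumption 4 of \cite{YM}.

\begin{assumption}\label{ass: unique}
The program \eqref{LP} has a unique optimal solution $(\lambda^*_e)$, and the optimal dual variables $(q^*_j)$ of its capacity constraints are unique.
\end{assumption}

Let $\CE=\{e:\lambda^*_e>0\}$ be the set of \emph{basic} activities. These are the edges of the \emph{basic activity graph}, whose vertices are the types and the stations. Let $\CT$ be the set of \emph{tight} stations, those whose capacity constraint binds at $\lambda^*$. The remaining dual variables and the reduced costs are
\[
\nu^*_i=\min_j\,(c_{ij}+q^*_j/\mu_{ij}),\qquad \bar c_{ij}=c_{ij}+q^*_j/\mu_{ij}-\nu^*_i\ge0 .
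\]

To a cycle with consecutive edges $e_1,\dotsc,e_{2k}$ we attach the polynomial
\[
P(s)=\prod_{l\text{ odd}}(s+\mu_{e_l})-\prod_{l\text{ even}}(s+\mu_{e_l}),
\]
which is defined up to sign and has degree less than $k$. We also define a matrix $B(s)$, with a row for each type and each tight station, and a column for each basic activity. Column $(ij)$ has entry $1$ in row $i$, entry $(s+1)/(s+\mu_{ij})$ in row $j$ if $j\in\CT$, and zeros elsewhere.

\begin{lemma}\label{lm: structure}
Under Assumption~\ref{ass: unique}, the following hold.
\begin{enumerate}
\item[(a)] $\bar c_e>0$ exactly when $e\notin\CE$, and $q^*_j>0$ exactly when $j\in\CT$.
\item[(b)] Each component of the basic activity graph either is a tree with exactly one non-tight station, or has exactly one cycle and only tight stations.
\item[(c)] $B(s)$ has one square diagonal block for each component with an edge. Up to sign and factors $(s+1)/(s+\mu_e)$, the determinant of the block is $1$ for a tree and $P(s)/(s+1)^k$ otherwise. Moreover, $B(0)$ is invertible, so $P(0)\ne0$.
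\item[(d)] For large $r$, the $r$th program has an optimal solution $\lambda^r$ that is supported on $\CE$ and fills every tight station, and
\[
S^r=r\sum_i\nu^*_i\lambda_i-\sum_jq^*_jN^r_j .
\]
\end{enumerate}
\end{lemma}

Part (b) is the classical description of a basis in a weighted transportation problem \cite{Dantzig}. The next lemma expresses the gap in terms of the use of non-basic activities, idleness at tight stations, and waiting.

\begin{lemma}\label{lm: cost}
Under Assumptions~\ref{ass: Markov} and~\ref{ass: unique}, for large $r$, every policy of finite cost satisfies $\avg{\alpha_e}=\mu_e\avg{\Psi_e}$ and
\[
\cost^r-S^r=\Bigl\langle\sum_{e\notin\CE}\bar c_e\alpha_e+\sum_{j\in\CT}q^*_jI_j+hQ\Bigr\rangle .
\]
\end{lemma}

We now define the \emph{index} $m$ of the network. If the polynomial of some cycle of the basic activity graph has a root with positive real part, then $m=\infty$. Otherwise, $m$ is the least nonnegative integer such that, for every cycle,
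\begin{equation}\label{index}
\begin{gathered}
\deg P\ge k-m,\ \text{ and}\\
\text{every purely imaginary root of $P$ has multiplicity at most $m+1$.}
\end{gathered}
\end{equation}
Thus $m=0$ exactly when there is no cycle. Put
\[
\gamma=\frac m{2m+1}\quad\text{if }m<\infty,\qquad\gamma=\frac12\quad\text{if }m=\infty .
\]

\section{Limiting regimes}\label{sec: regimes}

\subsection{$r\to\infty$, $h$ fixed}
Our main result gives the order of the gap for every value of the index.

\begin{theorem}\label{thm: main}
Let Assumptions~\ref{ass: Markov} and~\ref{ass: unique} hold, suppose that some station is tight, and fix $h>0$. There are constants $0<\kappa<C<\infty$, depending only on $h$ and the data of \eqref{LP}, such that for all large $r$,
\[
\kappa\,r^\gamma\le G^r(h)\le C\,r^\gamma .
\]
The upper bound is attained by a policy that uses only basic activities and serves each station in order of arrival.
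\end{theorem}

The theorem can be read as a staffing rule. By Lemma~\ref{lm: structure}(d), the least social cost is
\[
rS-\sum_jq^*_j(N^r_j-rN_j)+G^r(h).
\]
To bring it down to the planned value $rS$, it is therefore necessary and sufficient, up to constant factors, that the weighted number of spare chargers $\sum_jq^*_j(N^r_j-rN_j)$ be at least $r^\gamma$. In this sense, square-root overstaffing is necessary \emph{exactly} when some cycle polynomial has a root in the open right half-plane. On a forest, which is the case analyzed in \cite{YM}, a bounded number of spare chargers is enough.

\subsection{$r\to\infty$, $h\to\infty$}
Theorem~\ref{thm: main} does not guarantee that waiting is rare. To enforce this we let $h$ grow with $r$. The next result gives the order of the resulting trade-off.

\begin{theorem}\label{thm: tradeoff}
Let Assumptions~\ref{ass: Markov} and~\ref{ass: unique} hold. Suppose that $1\le m<\infty$ and that some cycle has $\deg P=k-m$, which is automatic if $m=1$. Fix $a>0$. There are constants $0<\kappa<C<\infty$, depending only on $a$ and the data of \eqref{LP}, such that for all large $r$ and all $h\in[1,r^a]$,
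\[
\kappa\,r^\gamma(1+\log h)^{1-\gamma}\le G^r(h)\le C\,r^\gamma(1+\log h)^{1-\gamma}.
\]
Under the policy that attains the upper bound, the expected long-run fraction of vehicles that wait is at most $C/h$.
\end{theorem}

For example, let $m=1$, and require that on average at most one vehicle be waiting in the whole network. The least possible routing cost is then
\[
S^r+\Theta\bigl(r^{1/3}(\log r)^{2/3}\bigr).
\]
The lower bound follows by taking $h=r^{1/3}$. The upper bound follows by taking $h=r$, since Lemma~\ref{lm: cost} then gives $\avg Q\to0$.

\section{The routing algorithm}\label{sec: algorithm}

The policy would like to cancel the noise by inverting the linear dynamics of the network. It cannot do so directly, because routing rates must stay nonnegative. We therefore store the noise in signed virtual queues, release it at a bounded rate, and cancel only what has been released.

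A \emph{filter} is a finite complex measure on $[0,\infty)$, which we identify with its Laplace transform $F(s)$. Its norm $\norm F$ is its total variation. It acts by convolution on functions that vanish at negative times, and we write the result as $Fv$. Then
\[
\norm{F_1F_2}\le\norm{F_1}\norm{F_2},\qquad\sup|Fv|\le\norm F\sup|v|,\qquad\avg{|Fv|}\le\norm F\avg{|v|}.
\]
A rational function is a filter if it is bounded at infinity and its poles have negative real parts. In particular, $\norm{1/(s+p)}=1/\re p$ for $\re p>0$. The norm of a matrix of filters is the sum of the norms of its entries. Let $\Pi$ be the projection that sets the type coordinates of a vector to zero and keeps its station coordinates.

The algorithm has positive parameters $\Delta$, $R$, $\sigma$ and $\eps$.

\medskip\noindent{\bf Filtered Tracking Algorithm:}
\begin{enumerate}
\item Hold back $\Delta$ chargers at each tight station. That is, define nominal rates $(\bar\lambda_e)_{e\in\CE}$ by $B(0)\bar\lambda=\bigl((r\lambda_i)_i,(N^r_j-\Delta)_{j\in\CT}\bigr)$.
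\item For each $e\in\CE$ keep a target occupancy $z_e$, with $z_e(0)=\bar\lambda_e/\mu_e$. Its virtual queue and its release rate are
\[
b_e=X_e-z_e,\qquad v_e=R\,b_e/\sqrt{b_e^2+\sigma^2}.
\]
\item Compute a correction $u=(u_e)_{e\in\CE}$ from the past of $v$, as described below, and move the targets by
\[
\dot z_e=\bar\lambda_e+u_e+v_e-\mu_ez_e .
\]
\item Send a type $i$ vehicle arriving at time $t$ along $(ij)\in\CE$ with probability $(\bar\lambda_{ij}+u_{ij}(t-))/(r\lambda_i)$. Each station serves in order of arrival, and leaves no charger idle while a vehicle waits there.
\end{enumerate}

If $m=\infty$ we take $u=0$, so that the routing is static. If $m<\infty$ and no cycle polynomial has a purely imaginary root, we take
\begin{equation}\label{simple u}
u=-(1+\eps s)^{-m}B(s)^{-1}\Pi B(s)\,v .
\end{equation}
Smoothing an inverse by $(1+\eps s)^{-m}$ is a standard device of internal model control \cite{MZ}. Imaginary roots require the more general formula \eqref{general u} of the Appendix.

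With $L=1+\max(0,\log h)$ and suitable constants $K_1,K_2,K_3\ge1$, the parameters are
\begin{equation}\label{parameters}
\eps=\Bigl(\frac Lr\Bigr)^{1/(2m+1)},\qquad\sigma=K_2\eps^{-m},\qquad R=\frac{K_1r}\sigma,\qquad\Delta=K_3L\sigma .
\end{equation}
For $m=\infty$ we use $\sigma=\sqrt r$ instead, and $\eps$ is not needed.

\section{Illustration}\label{sec: examples}

We return to the example of the Introduction. For $0<\theta<9$, let
\[
\mu=\begin{pmatrix}1&3\\3&\theta\end{pmatrix},\qquad c=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\lambda=(4,\,3+\theta),\qquad N=(2,2),
\]
with rows $A,B$ and columns $1,2$. The rates $\lambda^*_e=\mu_e$ are feasible and fill both stations. The prices
\[
q^*_1=\frac{9+3\theta}{9-\theta},\qquad q^*_2=\frac{12\,\theta}{9-\theta}
\]
make all four reduced costs zero, so both solutions are optimal. All their coordinates are positive. By complementary slackness, every primal optimum solves a fixed linear system with matrix $B(0)$, and every dual optimum solves one with its transpose. The cycle polynomial is
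\[
P(s)=(s+3)^2-(s+1)(s+\theta)=(5-\theta)s+(9-\theta),
\]
and $\det B(0)=\pm P(0)/\prod_e\mu_e\ne0$. Thus Assumption~\ref{ass: unique} holds, although the basic activity graph is a cycle. For fixed $h$, Theorem~\ref{thm: main} gives
\[
G^r(h)=\begin{cases}\Theta(r^{1/3}),&0<\theta<5,\\ \Theta(r^{2/5}),&\theta=5,\\ \Theta(r^{1/2}),&5<\theta<9.\end{cases}
\]
The first and last cases rest on strict inequalities, so they persist under small changes of all the parameters. The value $\theta=3$ gives an instance of the example in \cite{YM}, where $B$ charges equally fast at both stations.

Every index occurs. One type with two stations, the cheaper of which is too small and the other large, gives $m=0$. The example above gives $m=1$ and $m=\infty$. For finite $m\ge2$, let the network be a single cycle with $k=m$, and give the odd edges the rates $1,\dotsc,m$. For small $\eta>0$, the polynomial $\prod_{l=1}^m(s+l)-\eta$ has $m$ negative roots. Use their absolute values as the rates of the even edges, so that $P\equiv\eta$. Set $N_j=2$, $\lambda_i=\sum_j\mu_{ij}$ and $c_e=1/\mu_0-1/\mu_e$. The argument above shows that $\lambda^*_e=\mu_e$ and $q^*_j=1$ are the unique optima, so the index is $m$.

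\section{Discussion and future work}\label{sec: discussion}

Under our assumptions, the order of the necessary overstaffing is determined by the cycles of the basic activity graph and the charging rates along them. This adds a design criterion to the advice of \cite{YM} to keep the components of that graph large. If every component contains a non-tight station, the gap is bounded. If some component contains none, the gap is at least of order $r^{1/3}$, however large the component is.

Three questions remain open. First, our algorithm uses the arrival rates and the occupancies, while the Greedy Primal-Dual algorithm uses neither. We do not know whether the optimal exponent can be reached when each station only posts a price based on its own history. Second, the proofs rely on exponential charging times. Third, our constants depend on the network, and we have not described the transition between exponents, such as the one at $\theta=5$ above.

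\appendix

\section{Proofs of Lemmas~\ref{lm: structure} and~\ref{lm: cost}}

Throughout the Appendix, $r$ is large. The letters $\kappa$ and $C$ denote positive constants that may change from line to line, but do not depend on $r$, on time, or on the policy.

\begin{proof}[Proof of Lemma~\ref{lm: structure}]
Write \eqref{LP} in equality form, with one slack variable per station. Since $\lambda_i>0$, the optimal $\nu^*$ is determined by $q^*$, so the whole dual optimum is unique. A solvable linear program has an optimal primal-dual pair in which each variable is positive exactly when its reduced cost is zero \cite{GT}. This gives (a).

The columns of the positive variables are linearly independent, since otherwise the primal optimum could be perturbed. They span the whole space, since otherwise the dual optimum could be perturbed in a direction orthogonal to them. So they form an invertible matrix. This matrix is block diagonal over the components, and each block must be square. Hence, in each component, the number of edges plus the number of non-tight stations equals the number of vertices. As components are connected, (b) follows.

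Deleting the slack columns and the corresponding rows leaves $B(0)$, which is therefore invertible. To compute the determinant of a block of $B(s)$, expand repeatedly along the row of a leaf other than the non-tight station. Each step contributes $\pm1$ or $\pm(s+1)/(s+\mu_e)$. This exhausts a tree. Otherwise it leaves the cyclic bidiagonal matrix of the cycle, whose determinant is, up to sign,
\[
\prod_{l\text{ even}}\frac{s+1}{s+\mu_{e_l}}-\prod_{l\text{ odd}}\frac{s+1}{s+\mu_{e_l}}=\frac{P(s)}{(s+1)^k}\prod_{l=1}^{2k}\frac{s+1}{s+\mu_{e_l}} .
\]
This proves (c). Finally, $\lambda^r=B(0)^{-1}\bigl((r\lambda_i)_i,(N^r_j)_{j\in\CT}\bigr)=r\lambda^*+o(r)$ is feasible for large $r$ and complementary to $(\nu^*,q^*)$, which gives (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm: cost}]
Fix $r$. The function $t\mapsto\BE|X(t)|$ is Lipschitz and vanishes at $0$. Its integral over $[0,T]$ is $O(T)$, because the cost is finite. Hence $\BE|X(T)|=O(\sqrt T)$, and
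\[
\int_0^T\BE(\alpha_e-\mu_e\Psi_e)\,dt=\BE X_e(T)=o(T).
\]
In long-run averages we may therefore replace $\alpha_{ij}/\mu_{ij}$ by $\Psi_{ij}$ in the identity
\[
\sum_ec_e\alpha_e=\sum_e\bar c_e\alpha_e+r\sum_i\nu^*_i\lambda_i-\sum_jq^*_j\sum_i\frac{\alpha_{ij}}{\mu_{ij}} .
\]
Now add $hQ$ and use parts (a) and (d) of Lemma~\ref{lm: structure}.
\end{proof}

\section{Proof of the lower bounds}

Fix a policy of finite cost and put $g=\cost^r-S^r$. Define the random measure
\[
W(dt)=\Bigl(Q+\sum_{j\in\CT}I_j+\sum_{e\notin\CE}\Psi_e\Bigr)dt+\sum_{e\notin\CE}dA_e(t).
\]
By Lemmas~\ref{lm: structure}(a) and~\ref{lm: cost},
\begin{equation}\label{waste}
\limsup_{T\to\infty}T^{-1}\,\BE W[0,T]\le Cg,\qquad\avg Q\le g/h,
\end{equation}
where one constant $C$ serves for all $h\ge1$.

The plan is to find a time-dependent linear combination of the occupancies that feels the noise, but on which routing along basic activities has almost no effect. The noise must then be absorbed by $W$.

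Let $\CC$ be a component with a cycle, and let $n$ be its number of edges. Label the cycle so that $e_1$ and $e_0:=e_{2k}$ meet at a type $i_0$. Removing $e_0$ leaves a spanning tree of $\CC$, which we root at $i_0$. We assign polynomials $p_i$ to the types and $\hat p_j$ to the stations, starting from $p_{i_0}=\prod_{e\in\CC}(s+\mu_e)$. When moving away from the root along an edge $e$, multiply by $s+\mu_e$ on passing to a station, and divide by it on passing to a type. No edge is used twice on a path, so each $p_i$ is a monic polynomial of degree $n$ with negative real roots.

For every activity $e=(ij)\ne e_0$ with $i\in\CC$, basic or not, put $p_e=p_i$. For the remaining edge put
\[
p_{e_0}=p_{i_0}\prod_{l\text{ odd}}(s+\mu_{e_l})\Big/\prod_{l\text{ even}}(s+\mu_{e_l}),
\]
which is also a monic polynomial of degree $n$. By construction,
\begin{equation}\label{edge relation}
(s+\mu_e)\,p_e=\hat p_j\qquad\text{for every edge $e=(ij)$ of $\CC$, including $e_0$.}
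\end{equation}
The difference $\tilde p=p_{e_0}-p_{i_0}$ is a multiple of $P$, of degree $n-(k-\deg P)$.

Given a smooth real function $\phi$ of time, define
\[
f_e=p_e\bigl(-\tfrac d{dt}\bigr)\phi,\qquad\tilde f=\tilde p\bigl(-\tfrac d{dt}\bigr)\phi,\qquad\phi^*(t)=\max_{0\le l\le n+1}|\phi^{(l)}(t)| .
\]
Fix a type $i_*\ne i_0$ in $\CC$, and let $f_*$ be the function $f_e$ shared by all its activities. Put $x_e=X_e-\lambda^r_e/\mu_e$ and $H(t)=\sum_{e\in\CC}f_e(t)x_e(t)$, and define the martingale increments
\[
Z(t_0,t_1)=\sum_{e=(ij):\,i\in\CC}\int_{(t_0,t_1]}f_e\,(dA_e-\alpha_e\,dt)-\sum_{e\in\CC}\int_{(t_0,t_1]}f_e\,(dD_e-\mu_e\Psi_e\,dt).
\]

\begin{lemma}\label{lm: test}
At all times $\sum_{e\in\CC}x_e\le Q$. Moreover, with $C$ independent of $\phi$,
\begin{equation}\label{test}
\bigl|H(t_1)-H(t_0)-Z(t_0,t_1)\bigr|\le Cr\int_{t_0}^{t_1}|\tilde f|\,dt+C\int_{(t_0,t_1]}\phi^*\,dW .
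\end{equation}
\end{lemma}

\begin{lemma}\label{lm: noise}
Let $\tau=t_1-t_0$ and $Z=Z(t_0,t_1)$. If all $|f_e|\le C_0$ on $[t_0,t_1]$, then $\BE Z^2\le Cr\tau$. If also $\int_{t_0}^{t_1}f_*^2\,dt\ge\kappa_0\tau$, then for either sign,
\[
\BP(\pm Z\ge\ell\mid\CF_{t_0})\ge e^{-C\ell^2/(r\tau)}\qquad\text{whenever }\sqrt{r\tau}\le\ell\le\kappa r\tau .
\]
In particular, if $r\tau$ is large, then $\BE|Y+Z|\ge\kappa\sqrt{r\tau}$ for every $\CF_{t_0}$-measurable $Y$. The constants depend only on $C_0$, $\kappa_0$ and the network.
\end{lemma}

The two lemmas are proved at the end of this section. We describe each $\phi$ with time origin $0$. We then apply \eqref{test} to its translate by $t$, take expectations, average over $t\in[0,T]$, and let $T\to\infty$. By \eqref{waste} and Fubini's theorem, the $W$-mass of a window of length $\tau$ contributes at most $C\tau g$ to such an average.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm: main}]
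By the definition of the index, one of the following four cases applies. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$.

\emph{Case 1: $1\le m<\infty$ and some cycle has $\deg P=k-m$.} Take $\phi(t)=\tau^n\chi(t/\tau)$ on $[0,\tau]$, with $\tau$ small. Then $H$ vanishes at both ends, and
\[
f_e=(-1)^n\chi^{(n)}(t/\tau)+O(\tau),\qquad|\tilde f|\le C\tau^m,\qquad\phi^*\le C/\tau .
\]
If $r\tau$ is large, the two lemmas give
\[
\kappa\sqrt{r\tau}\le Cr\tau^{m+1}+Cg .
\]
Choose $\tau=K^{-1}r^{-1/(2m+1)}$, with the constant $K$ so large that the first term on the right is at most half of the left side. Then $r\tau\to\infty$ and $g\ge\kappa\sqrt{r\tau}$, which is of order $r^\gamma$.

\emph{Case 2: $1\le m<\infty$ and some $P$ has a purely imaginary root $\iota\omega$ of multiplicity $m+1$.} Here $\omega\ne0$ by Lemma~\ref{lm: structure}(c). Take $\phi(t)=\chi(t/\tau)\cos\omega t$ on $[0,\tau]$, with $\tau$ large. For any real polynomial $p$,
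\[
p\bigl(-\tfrac d{dt}\bigr)\phi=\re\Bigl[e^{-\iota\omega t}\sum_{l\ge0}\frac{p^{(l)}(\iota\omega)}{l!}\,(-\tau)^{-l}\chi^{(l)}(t/\tau)\Bigr].
\]
Hence $|\tilde f|\le C\tau^{-m-1}$, while $f_e$ and $\phi^*$ are bounded. Also $\tau^{-1}\int f_*^2\to\frac12|p_{i_*}(\iota\omega)|^2\int\chi^2>0$ as $\tau\to\infty$. The two lemmas give
\[
\kappa\sqrt{r\tau}\le Cr\tau^{-m}+C\tau g .
\]
With $\tau=Kr^{1/(2m+1)}$ and $K$ a large constant, we get $g\ge\kappa\sqrt{r/\tau}$, which is of order $r^\gamma$.

\emph{Case 3: some $P$ has a root $s_0$ with $\eta=\re s_0>0$.} Take $\phi(t)=\re e^{-s_0t}$ on $[0,\infty)$. Then $\tilde f=0$ and $\phi^*\le Ce^{-\eta t}$. Since $p_{i_*}(s_0)\ne0$, the function $f_*$ does not vanish identically on $[0,1]$. Translate by $t$ and let $t_1\to\infty$ in \eqref{test}. Then $H(t_1)\to0$ in $L^1$, because $\BE|X(t_1)|$ grows at most linearly, and $Z(t,t_1)$ converges in $L^2$. By Lemma~\ref{lm: noise} and the conditional Jensen inequality,
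\begin{align*}
\kappa\sqrt r&\le\BE|H(t)+Z(t,t+1)|\le\BE|H(t)+Z(t,\infty)|\\
&\le C\,\BE\int_{(t,\infty)}e^{-\eta(t'-t)}\,W(dt').
\end{align*}
The average of the last expression over $t\in[0,T]$ is at most $CT^{-1}\int_0^\infty e^{-\eta y}\,\BE W[0,T+y]\,dy$. By \eqref{waste} its upper limit is at most $Cg$. Thus $g\ge\kappa\sqrt r$.

\emph{Case 4: $m=0$.} Let $j$ be tight and put $U=I_j+\sum_iQ_{ij}$. When $U=0$, the number of vehicles at $j$ falls from $N^r_j$ to $N^r_j-1$ at rate at least $\mu_0N^r_j$. Each such jump is preceded by a distinct jump in the opposite direction. Those occur at rate at most $Cr$, and only when $U\ge1$. Hence $\int_0^T\BP(U=0)\,dt\le C\int_0^T\BP(U\ge1)\,dt$. So $\avg U\ge\kappa$, and \eqref{waste} bounds $g$ below by a positive constant.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm: tradeoff}]
Recall that $L=1+\log h\le1+a\log r$. Case 1 holds uniformly in $h\ge1$, so it suffices to treat $L\ge L_0$ for a large constant $L_0$.

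Use a cycle with $\deg P=k-m$. Now let $\chi$ be smooth on $[0,2]$, zero near $0$, and equal to $(2-t)^n/n!$ on $[1,2]$. Take $\phi(t)=\tau^n\chi(t/\tau)$ with $\tau$ small. The estimates on $f_e$, $\tilde f$ and $\phi^*$ from Case 1 hold on $[0,2\tau]$. On $[\tau,2\tau]$ we also have $\phi^*\le1$ and $f_e=1+O(\tau)$. Moreover $f_e(2\tau)=1$, so $H(2\tau)\le Q(2\tau)$, while $H(0)=0$. After translation by $t$, inequality \eqref{test} gives
\begin{equation}\label{one-sided}
Q(t+2\tau)+CW(t+\tau,t+2\tau]\ \ge\ Z(t+\tau,t+2\tau)-Y_t-\ell,
\end{equation}
where $\ell=C_1r\tau^{m+1}$ for a constant $C_1\ge1$, and
\[
Y_t=|Z(t,t+\tau)|+C\tau^{-1}W(t,t+\tau]
\]
is $\CF_{t+\tau}$-measurable.

For a constant $\eta\in(0,1]$ to be fixed, choose $\tau$ so that $\ell^2=\eta L\,r\tau$. Then $\ell$ is a constant multiple of $r^\gamma(\eta L)^{1-\gamma}$. For large $r$ we have $\tau\le r^{-1/(2m+2)}$, and so $\ell=o(r\tau)$. Take $L_0\ge1/\eta$. By Lemma~\ref{lm: noise}, given $\CF_{t+\tau}$, the event $Z(t+\tau,t+2\tau)\ge3\ell$ has probability at least $e^{-C_2\eta L}$, with $C_2$ independent of $\eta$.

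The left side of \eqref{one-sided} is nonnegative, so its expectation is at least
\[
\ell\,e^{-C_2\eta L}\,\BP(Y_t\le\ell)\ge e^{-C_2\eta L}(\ell-\BE Y_t).
\]
Averaging over $t$ and using \eqref{waste}, we obtain
\[
(h^{-1}+C\tau)\,g\ge e^{-C_2\eta L}\bigl(\ell-C\sqrt{r\tau}-Cg\bigr).
\]
Since $r\ge h^{1/a}$, we have $h^{-1}+C\tau\le Ce^{-\kappa_1L}$ with $\kappa_1=\min\{1,1/(a(2m+2))\}$. Fix $\eta=\min\{1,\kappa_1/C_2\}$. It follows that
\[
Cg\ge\ell-C\sqrt{r\tau}=\ell\,\bigl(1-C(\eta L)^{-1/2}\bigr),
\]
which is at least $\ell/2$ once $L_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm: test}]
Every station $j$ of $\CC$ is tight, so $\sum_i\lambda^r_{ij}/\mu_{ij}=N^r_j$. Therefore
\[
\hat x_j:=\sum_{i:(ij)\in\CE}x_{ij}=\sum_{i:(ij)\in\CE}Q_{ij}-I_j-\sum_{i:(ij)\notin\CE}\Psi_{ij}.
\]
This gives the first claim, and also $|\hat x_j|\,dt\le W(dt)$.

The drift of $x_e$ is $\alpha_e-\mu_e\Psi_e=\alpha_e-\lambda^r_e-\mu_ex_e+\mu_eQ_e$. By \eqref{edge relation}, $f_e'-\mu_ef_e=-\hat f_j$ for each edge $e=(ij)$ of $\CC$, where $\hat f_j=\hat p_j(-d/dt)\phi$. Since $\sum_j(\alpha_{ij}-\lambda^r_{ij})=0$ for each type,
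\[
\sum_{e=(ij):\,i\in\CC}f_e\,(\alpha_e-\lambda^r_e)=\tilde f\,(\alpha_{e_0}-\lambda^r_{e_0}).
\]
As $\lambda^r_e=0$ for $e\notin\CE$, the product rule now yields
\begin{align*}
dH-dZ={}&\Bigl[\tilde f\,(\alpha_{e_0}-\lambda^r_{e_0})-\sum_{j\in\CC}\hat f_j\hat x_j+\sum_{e\in\CC}\mu_ef_eQ_e\Bigr]dt\\
&-\sum_{e=(ij)\notin\CE:\ i\in\CC}f_e\,dA_e .
\end{align*}
Finally, $|\alpha_{e_0}-\lambda^r_{e_0}|\le Cr$ and $|f_e|,|\hat f_j|\le C\phi^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm: noise}]
The total jump intensity is at most $Cr$, which gives the bound on $\BE Z^2$. For the rest, condition on $\CF_{t_0}$. Let $\psi(x)=e^x-1-x$ and
\[
\Lambda(\theta)=\int_{t_0}^{t_1}\Bigl[\sum_{e=(ij):\,i\in\CC}\alpha_e\,\psi(\theta f_e)+\sum_{e\in\CC}\mu_e\Psi_e\,\psi(-\theta f_e)\Bigr]dt .
\]
The intensities are bounded and there are no common jumps, so the exponential martingale gives $\BE e^{\theta Z-\Lambda(\theta)}=1$. All terms of $\Lambda$ are nonnegative, and the arrivals of type $i_*$ contribute $r\lambda_{i_*}\int\psi(\theta f_*)\,dt$ under any policy. Hence there are constants $\kappa'\le1$ and $C'$ such that, for $|\theta|\le2$,
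\[
\kappa'\theta^2r\tau\le\Lambda(\theta)\le C'\theta^2r\tau,\qquad\text{and so}\qquad e^{\kappa'\theta^2r\tau}\le\BE e^{\theta Z}\le e^{C'\theta^2r\tau}.
\]
For $0<\theta\le1$, apply the Paley--Zygmund inequality to $e^{\pm\theta Z}$. It gives
\[
\BP\bigl(\pm Z\ge\kappa'\theta r\tau-\theta^{-1}\log2\bigr)\ge\tfrac14e^{-4C'\theta^2r\tau}.
\]
Take $\theta=2\ell/(\kappa'r\tau)$, which is at most $1$ if $\ell\le\kappa'r\tau/2$. Since $\ell^2\ge r\tau$, the threshold is at least $\ell$, and the factor $\frac14$ can be absorbed into the exponent. For the last claim, take $\ell=\sqrt{r\tau}$ and choose the sign to agree with that of $Y$.
\end{proof}

\section{Proof of the upper bounds}

We first define the correction $u$ for every finite index. Let $\Omega$ be the set of real $\omega$ such that $\iota\omega$ is a root of some cycle polynomial. It is symmetric and does not contain $0$. Put
\[
\Phi=\prod_{\omega\in\Omega}\frac{s-\iota\omega}{s+1},\qquad F=\frac1{1+\eps s}\prod_{\omega\in\Omega}\frac{s-\iota\omega}{s-\iota\omega+\eps},\qquad\rho=\prod_{\substack{\omega\in\Omega\\\omega>0}}\bigl(1+e^{-\pi s/\omega}\bigr)^{m+1}.
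\]
The filter $\rho$ is a positive measure with an atom of mass $1$ at $0$. It cancels an oscillation by repeating its input half a period later, an idea due to Smith \cite{Smith}. With $\one$ the vector of ones, define
\[
M_1=F^m\Phi\,B^{-1}\Pi B,\qquad M_2=\frac\rho{(1+\eps s)^m}\,\frac{s+1}{s+\mu_0}\,B^{-1}\Pi\one .
\]

\begin{lemma}\label{lm: filters}
Let $m<\infty$ and $0<\eps\le1$. The entries of $M_1$ and $M_2$ are real filters, and with $C$ independent of $\eps$,
\[
\norm{M_1}+\norm{M_2}\le C\eps^{-m},\qquad\norm{\frac{(1-F^m)\Phi}{s+1}}+\norm{\frac{1-(1+\eps s)^{-m}}{s+\mu_0}}\le C\eps .
\]
\end{lemma}

The proof is given at the end. For $\omega\in\Omega$ and $e\in\CE$, let $\zeta_{\omega e}(0)=0$ and
\[
\dot\zeta_{\omega e}=\iota\omega\,\zeta_{\omega e}+v_e-w_{\omega e},\qquad w_{\omega e}=\bigl(1-R/|\zeta_{\omega e}|\bigr)^+\zeta_{\omega e},
\]
with $w_{\omega e}=0$ when $\zeta_{\omega e}=0$. Since $|v_e|\le R$, the modulus $|\zeta_{\omega e}|$ grows at rate at most $R-(|\zeta_{\omega e}|-R)^+$. Hence $|\zeta_{\omega e}|\le2R$ and $|w_{\omega e}|\le R$ at all times. Expand $1/\Phi=1+\sum_\omega\beta_\omega/(s-\iota\omega)$, and define the vectors
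\[
\xi=v+\sum_\omega\beta_\omega\zeta_\omega,\qquad w=\sum_\omega\beta_\omega\frac\Phi{s-\iota\omega}\,w_\omega .
\]
They are real, by conjugate symmetry, and bounded by $CR$. The relation $(s-\iota\omega)\zeta_\omega=v-w_\omega$ gives $v=\Phi\xi+w$. The correction is
\begin{equation}\label{general u}
u=-M_1\xi-M_2|w| .
\end{equation}
If $\Omega$ is empty, then $\xi=v$ and $w=0$, and this is \eqref{simple u}. The map $v\mapsto u$ is causal, and Lipschitz in the supremum norm on bounded time intervals. So the equation for $z$ has a unique solution between consecutive jumps of $X$.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm: main} and~\ref{thm: tradeoff}]
We use the parameters \eqref{parameters}. In both theorems $L=O(\log r)$, so for large $r$ we have $\eps\le1$, $1\le\sigma\le\sqrt r$ and $\Delta=o(r)$. The constant $K_1$ is specified in Step 2 and depends only on the network. We choose $K_2$ after $K_1$, and $K_3$ last.

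\emph{Step 1: the targets fit in the stations.} Let
\[
y_j=\sum_i\Bigl(z_{ij}-\frac{\bar\lambda_{ij}}{\mu_{ij}}\Bigr)=\sum_i\frac1{s+\mu_{ij}}(u_{ij}+v_{ij}),
\]
where sums run over basic activities.

Suppose first that $m<\infty$. The type coordinates of $Bu$ vanish, that is, $\sum_ju_{ij}=0$. By Lemma~\ref{lm: filters},
\[
|u|+|v|\le C\eps^{-m}R=CK_1r/K_2 .
\]
Since $\bar\lambda=r\lambda^*+o(r)$, a large $K_2$ makes all the routing probabilities nonnegative. It also ensures that $\sum_iz_{ij}\le N^r_j-\kappa r$ at each non-tight station.

At a tight station, $y_j=(s+1)^{-1}\bigl(B(u+v)\bigr)_j$. Put $\bar w=(s+\mu_0)^{-1}|w|$. Substituting $v=\Phi\xi+w$ and \eqref{general u} gives
\[
y_j=\frac{(1-F^m)\Phi}{s+1}(B\xi)_j+\rho\,\frac{1-(1+\eps s)^{-m}}{s+\mu_0}|w|+\Bigl[\sum_i\frac1{s+\mu_{ij}}w_{ij}-\rho\bar w\Bigr].
\]
The first two terms are bounded in absolute value by $C\eps R$, and $\eps R\le K_1L\sigma$ because $r\eps^{2m+1}=L$. The sum in brackets has absolute value at most $\bar w$, and $\rho\bar w\ge\bar w$. So the bracket lies in $[-2\rho\bar w,0]$, and
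\begin{equation}\label{y bound}
-CL\sigma-2\rho\bar w\le y_j\le CL\sigma,\qquad j\in\CT .
\end{equation}
If $m=\infty$, then $u=0$ and $|y_j|\le CR=CK_1\sigma$ at every station. In both cases, a large $K_3$ gives
\[
\sum_iz_{ij}(t)\le N^r_j-\Delta/2\qquad\text{for all $j$ and $t$.}
\]
It follows that a station can be full only when $|b|\ge\Delta/2$, and that
\begin{equation}\label{Q bound}
Q=\sum_j\Bigl(\sum_iX_{ij}-N^r_j\Bigr)^+\le\bigl(|b|-\Delta/2\bigr)^+ .
\end{equation}

\emph{Step 2: the virtual queues are of order $\sigma$.} The vector $b$ makes unit jumps at total rate at most $Cr$, and the drift of $b_e$ is
\begin{equation}\label{b drift}
\alpha_e-\mu_e\Psi_e-\dot z_e=\mu_e(Q_e-b_e)-v_e .
\end{equation}
Let $\varphi(x)=\sqrt{x^2+\sigma^2}$, so that $v_e=R\varphi'(b_e)$, and put
\[
V=\exp\Bigl(\frac1\sigma\sum_{e\in\CE}\frac{\varphi(b_e)}{\mu_e}\Bigr).
\]
We have $|\varphi'|\le1$, $0\le\varphi''\le1/\sigma$ and $\sigma\ge1$. So within unit distance of $b$, the second derivatives of $V$ are at most $CV(b)/\sigma^2$. By Taylor's formula, the drift of $V$ is at most
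\[
\frac V\sigma\Bigl[\sum_e\varphi'(b_e)(Q_e-b_e)-R\sum_e\frac{\varphi'(b_e)^2}{\mu_e}+\frac{Cr}\sigma\Bigr].
\]
Now $Q\le|b|$ by \eqref{Q bound}, and $x\varphi'(x)\ge|x|-\sigma$. The first sum is therefore at most $|\CE|\sigma\le|\CE|r/\sigma$. Thus the drift of $V$ is at most
\[
\frac{rV}{\sigma^2}\Bigl[C_3-K_1\sum_e\frac{\varphi'(b_e)^2}{\mu_e}\Bigr],
\]
where $C_3$ depends only on the network. Fix $K_1\ge2(C_3+1)\mu_1$, where $\mu_1=\max_e\mu_e$. If some $|b_e|\ge\sigma$, then $\varphi'(b_e)^2\ge\frac12$ and the bracket is at most $-1$. Otherwise $V\le C$. Hence the drift is always at most $r\sigma^{-2}(C-V)$.

Dynkin's formula applies, since $z$ is bounded and $|X|$ is dominated by a Poisson process. It gives $\avg V\le C$, and therefore
\begin{equation}\label{exp moment}
\bigl\langle e^{|b|/(\mu_1\sigma)}\bigr\rangle\le C .
\end{equation}
Take $K_3\ge2\mu_1$. Then \eqref{Q bound} and \eqref{exp moment} give
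\begin{equation}\label{rare}
\bigl\langle\one\{|b|\ge\Delta/2\}\bigr\rangle\le Ce^{-L},\qquad\avg Q\le C\sigma e^{-L}.
\end{equation}
The total arrival intensity is constant, so the first bound also bounds the expected long-run fraction of vehicles that wait. Since $e^{-L}\le1/h$, this proves the last claim of Theorem~\ref{thm: tradeoff}.

\emph{Step 3: the term $\rho\bar w$ is small on average.} This step is needed only if $m<\infty$ and $\Omega$ is nonempty. Write $\zeta=\zeta_{\omega e}$. By \eqref{b drift}, the drift of $\zeta+b_e$ is $\iota\omega\zeta-w_{\omega e}+\mu_e(Q_e-b_e)$. We have $\re(\bar\zeta\,\iota\omega\zeta)=0$ and $\re(\bar\zeta w_{\omega e})\ge R|w_{\omega e}|$. Using $|\zeta|\le2R$, $|w_{\omega e}|\le R$ and $Q_e\le|b|$, we see that the drift of $|\zeta+b_e|^2$ is at most
\[
-2R|w_{\omega e}|+C\bigl(R|b|+|b|^2+r\bigr).
\]
Dynkin's formula and \eqref{exp moment} give $\avg{|w_{\omega e}|}\le C(\sigma+\sigma^2/R+r/R)\le C\sigma$. Hence $\avg{\rho\bar w}\le C\sigma$.

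\emph{Step 4: the cost.} At a tight station,
\[
I_j=\Bigl(\Delta-y_j-\sum_ib_{ij}\Bigr)^+\le\Delta+|y_j|+|b| .
\]
By Steps 1--3, $\avg{I_j}\le CL\sigma$. By \eqref{rare}, $h\avg Q\le C\sigma$. Only basic activities are used, so Lemma~\ref{lm: cost} gives $\cost^r-S^r\le CL\sigma$. This is a constant multiple of $r^\gamma L^{1-\gamma}$ if $m<\infty$, and of $L\sqrt r$ if $m=\infty$. Both upper bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm: filters}]
Let $\Gamma=(s+1)^{-m}\Phi^{m+1}B^{-1}\Pi$, which does not depend on $\eps$. By Cramer's rule and Lemma~\ref{lm: structure}(c), each entry of $B^{-1}$ is either a filter or a filter times $(s+1)^k/P$ for some cycle. By \eqref{index}, the function $(s+1)^{k-m}\Phi^{m+1}/P$ is bounded at infinity and has no pole on the imaginary axis. It has none in the right half-plane, because $m<\infty$. So the entries of $\Gamma$ are filters. With $\Theta=(s+1)F/\Phi$, we have
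\[
M_1=\Theta^m\,\Gamma B,\qquad M_2=\Bigl(\frac{s+1}{1+\eps s}\Bigr)^m\frac\rho{\Phi^{m+1}}\,\frac{s+1}{s+\mu_0}\,\Gamma\one .
\]

Note that $\norm{1/(1+\eps s)}=1$ and $\norm{(s+1)/(1+\eps s)}\le2/\eps$. Partial fractions give
\[
\Theta=\frac{s+1}{1+\eps s}+\frac1{1+\eps s}\sum_{\omega\in\Omega}\beta_\omega(\eps)\,\frac{s+1}{s-\iota\omega+\eps}.
\]
The coefficients $\beta_\omega(\eps)$ are bounded, because the distances between the poles $\iota\omega-\eps$ do not depend on $\eps$. Each fraction in the sum has norm at most $C/\eps$, so $\norm\Theta\le C/\eps$.

Next, for $\omega>0$ the function $(1+e^{-\pi s/\omega})/(s\mp\iota\omega)$ is the transform of $e^{\pm\iota\omega t}$ restricted to $[0,\pi/\omega]$. Since $(s+1)^2/(s^2+\omega^2)$ is a linear combination of $1$ and $1/(s\mp\iota\omega)$, it follows that $\rho/\Phi^{m+1}$ is a filter. This proves the first bound. The filters $M_1$ and $M_2$ are real because their transforms are real for $s>0$.

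For the second bound, $F^m$ is a product of a fixed number of factors $F_l$, each of norm at most $2$, and
\[
1-F^m=\sum_l(1-F_l)\prod_{l'<l}F_{l'} .
\]
If $F_l=1/(1+\eps s)$, then $(1-F_l)/(s+1)=\eps F_l\cdot s/(s+1)$. If $F_l=(s-\iota\omega)/(s-\iota\omega+\eps)$, then $(1-F_l)\Phi=\eps F_l\cdot\Phi/(s-\iota\omega)$. In either case $(1-F_l)\Phi/(s+1)$ has norm at most $C\eps$. The same argument, with only factors of the first kind and with $s+\mu_0$ in place of $s+1$, bounds the remaining term.
\end{proof}

\begin{thebibliography}{99}

\bibitem{YM} E.~Yudovina and G.~Michailidis, ``Socially optimal charging strategies for electric vehicles,'' arXiv:1304.2329, 2013.

\bibitem{GPD} A.~L. Stolyar, ``Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm,'' \emph{Queueing Systems}, vol.~50, pp. 401--457, 2005.

\bibitem{HW} S.~Halfin and W.~Whitt, ``Heavy-traffic limits for queues with many exponential servers,'' \emph{Operations Research}, vol.~29, pp. 567--588, 1981.

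\bibitem{AMS} R.~Atar, A.~Mandelbaum, and G.~Shaikhet, ``Queueing systems with many servers: Null controllability in heavy traffic,'' \emph{Annals of Applied Probability}, vol.~16, pp. 1764--1804, 2006.

\bibitem{XGK} X.~Xie, I.~Gurvich, and S.~K\"u\c{c}\"ukyavuz, ``Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks,'' \emph{Operations Research}, vol.~73, pp. 2097--2124, 2025.

\bibitem{HXCW} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882, 2024.

\bibitem{KS} H.~Kwakernaak and R.~Sivan, ``The maximally achievable accuracy of linear optimal regulators and linear optimal filters,'' \emph{IEEE Transactions on Automatic Control}, vol.~17, pp. 79--86, 1972.

\bibitem{KR} J.~Kim and R.~S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Operations Research}, vol.~66, pp. 409--425, 2018.

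\bibitem{Dantzig} G.~B. Dantzig, \emph{Linear Programming and Extensions}. Princeton University Press, 1963.

\bibitem{MZ} M.~Morari and E.~Zafiriou, \emph{Robust Process Control}. Prentice Hall, 1989.

\bibitem{GT} A.~J. Goldman and A.~W. Tucker, ``Theory of linear programming,'' in \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956, pp. 53--97.

\bibitem{Smith} O.~J.~M. Smith, ``Posicast control of damped oscillatory systems,'' \emph{Proceedings of the IRE}, vol.~45, pp. 1249--1255, 1957.

\end{thebibliography}

\end{document}
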